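# Designing the Search for Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform chooses the search technology of a consumer who alternates optimally between inspecting products and searching for new ones. Products are independent and must be fully inspected before purchase. The consumer privately knows her outside option, and the platform earns a margin per sale. The technology may be random, history dependent and nested, with boundedly many searches and arbitrary nonnegative costs, but it cannot react to what she learns about the products. I show that a deterministic ranked list is optimal, and that $K$ pages always attain at least $K/(K+1)$ of the optimum. In particular, search frictions can at most double the platform's payoff. The factor two is exact, and the order $1/K$ of the loss cannot be improved. Under a monotone hazard condition, an explicit index gives the revenue-maximizing list. For arbitrary finitely supported distributions, the design problem is NP-hard but has a polynomial-time approximation scheme.

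## 1. Introduction

### Motivation

Fershtman and Pavan (2019) solve the problem of a decision maker who can experiment with the arms she has or search for more. Their search technology is exogenous. In online markets it is chosen by a platform, which decides what to show, in what order, and how much effort it takes to see more. They propose their theory as a tool for search-engine design, including page sizes and payments. This paper studies that design problem.

The tradeoff is between **steering** and **retention**. Making a low-margin product hard to reach protects sales of high-margin products. It also loses consumers with good outside options.

### This paper

The platform may choose any finite search technology that is independent of the products' idiosyncratic shocks and of the outside option. With independent products, obligatory inspection and margins earned per sale, the results are as follows.

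- **A ranked list is optimal.** Randomization and nested menus add nothing.
- **A few pages are nearly optimal.** $K$ pages attain at least $K/(K+1)$ of the optimum, for all distributions and any nonnegative weight on consumer surplus.
- **The platform has its own index.** Under a monotone hazard condition, revenue is maximized by ranking products by margin, with frictions given by an explicit formula.
- **The general problem is hard but approximable.** With finite supports there is a polynomial-time approximation scheme, and no fully polynomial one unless P = NP.

These results also give the optimal auction when sellers privately know their values per sale.

### Difficulties

- **Difficulty 1.** A change in one part of the technology alters the consumer's incentives at all earlier searches.
- **Difficulty 2.** A product cannot be withdrawn once shown. It keeps competing even after a mediocre inspection.
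- **Difficulty 3.** The usual route to a factor two compares the platform with a prophet who sees the products' values. That route fails here. With a private outside option, seeing the values of $n$ products can multiply revenue by almost $n$ (Proposition 2).

### Literature

- **Bandits with new arms.** Weiss (1988), Keller and Oldale (2003), Fershtman and Pavan (2019), Greminger (2022) and Zhang (2026) solve the searcher's problem. Lemma 1 is a version of their results. Its proof follows Weber (1992) and Kleinberg, Waggoner and Weyl (2016); see also Choi, Dai and Kim (2018).
- **Steering and ranking.** Hagiu and Jullien (2011), Petrikaitė (2018) and Nocke and Rey (2024) explain why firms impede search. Petrikaitė's multiproduct firm, which chooses search costs, is the closest economic precedent. Athey and Ellison (2011), Chu, Nazerzadeh and Zhang (2020) and Derakhshan et al. (2022) study rankings and auctions under a given search protocol. Here the protocol itself is chosen.
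- **Prophet inequalities and assortments.** With a known outside option, the one-page revenue bound follows from Samuel-Cahn's (1984) argument, as used by Kleinberg and Kleinberg (2018) for delegation and by Gallego and Berbeglia (2021) for assortments. My proof extends her median rule. Alaei et al. (2022) study prophet inequalities with several thresholds. Talluri and van Ryzin (2004) and Khodabakhsh, Pountourakis and Taggart (2024) study frictionless menus.

### Plan

Section 2 gives the model. Sections 3 and 4 describe the optimal design and its dynamics. Section 5 proves the main theorems. Sections 6 and 7 contain applications and extensions. The remaining proofs are in the Appendix.

## 2. Model

### Environment

There are $n$ products. A sale of product $k$ earns the platform $r_k$, where $r_1\ge\dots\ge r_n\ge0$. The consumer buys at most one product. She privately knows her outside option $Y$, which is integrable with distribution function $F$. There is no discounting.

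### "Physical" arms

Each product is a Markov arm with a bounded number of inspection steps. A step has a nonnegative cost and moves the arm to a random new state. After the last step, the consumer knows her purchase payoff and may buy.

Costs and payoffs are integrable. Arms are independent of one another and of $Y$, and are frozen when not inspected.

### Search technology

The consumer starts with one *search node*. Using a search node has a nonnegative cost. It reveals a random set of products and a random set of further search nodes.

- The number of nodes is bounded, and each product appears at most once. Unused nodes remain available.
- Each node has a visible state, which may record the history of its branch. The state determines the node's cost and the law of its descendants.
- Given their states, the descendants of different available nodes are independent of each other and of the past.
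- **Key assumption:** the technology is independent of $Y$ and of the products' shocks.

When each search has at most one successor, this is the single search arm of Fershtman and Pavan. Search costs represent effort and are not paid to the platform.

### Policies and payoffs

The platform announces a technology. The consumer responds optimally, and selects among optimal policies in the platform's favor.

The platform's payoff is its expected margin plus $\lambda\ge0$ times the consumer's expected gain over $Y$. Let $\Pi^*$ be the supremum over all technologies.

A **$K$-page engine** is a deterministic chain of at most $K$ searches, each revealing a fixed set of products. A **list** is such a chain with one product per page.

## 3. Optimal design

### Indexes for the consumer

Call each search, inspection step, purchase and the outside option a *node*. Think of all randomness as drawn in advance. Costly nodes from which no product can be reached are useless and are deleted.

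The index of a purchase, or of the outside option, is its payoff. Other indexes are defined backward. For a node $\nu$, take the lowest index on each path from a successor of $\nu$ to a purchase. Let $M_\nu$ be the largest of these numbers, or $-\infty$ if there is no such path. The index $G_\nu$ solves

$$\mathbb E\big[(M_\nu-G_\nu)^+\mid \text{state of }\nu\big]=\text{cost of }\nu. \tag{1}$$

At zero cost, any solution may be used, including $+\infty$.

The **effective value** $W_k$ is the lowest index on product $k$'s own path. The $W_k$ are independent and integrable, and do not depend on the technology.

The **cap** $Z_k$ is the lowest index among the searches leading to $k$. It equals $-\infty$ if $k$ does not appear. The vector $Z$ is independent of $(W,Y)$.

**Lemma 1.** *Any policy that always takes an available node of highest index is optimal. Its value is*

$$\mathbb E\max\Big\{Y,\ \max_k\min(W_k,Z_k)\Big\}.$$

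*Every optimal policy almost surely chooses an alternative that attains this maximum.*

### Optimality of lists and pages

Define

$$\pi_k(v)=r_kF(v)+\lambda\,\mathbb E(v-Y)^+ .$$

This function is nonnegative and nondecreasing, with $\pi_k(-\infty)=0$.

To handle ties, call a pair $(v,k)$ a *score*. Scores are ordered by $v$, with ties going to the smaller $k$. Write $\pi(v,k)=\pi_k(v)$. For deterministic caps $z\in[-\infty,\infty]^n$, let

$$R(z)=\mathbb E\,\pi\Big(\max_k\big(\min(W_k,z_k),\,k\big)\Big).$$

The *list with caps $z$* omits products with $z_k=-\infty$ and orders the others by decreasing score $(z_k,k)$. The search that reveals product $k$ costs

$$\mathbb E(W_k-z_k)^+. \tag{2}$$

**Theorem 1.**

1. *$\Pi^*=\max_zR(z)$, and the list with maximizing caps is optimal.*
2. *For every $K\ge1$, some $K$-page engine with a free first page earns at least $\frac{K}{K+1}\Pi^*$.*
3. *For $K=1$, the fraction $1/2$ cannot be increased. For every $K$, there is an environment in which all $K$-page engines earn less than $\big(1-\frac1{100K}\big)\Pi^*$.*

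### Index for the platform

Now let $\lambda=0$ and let $F$ be continuous. Put $T_k=-\log F(W_k)$.

The environment is **regular** if each function $H_k(t)=-\log\Pr(T_k>t)$ is finite and concave on $[0,\infty)$. Let $h_k$ be its right derivative, which is then nonincreasing.

Regularity allows heterogeneous products. Here are two examples.

- $F(v)=\exp(-e^{-v})$ and $\Pr(W_k\le v)=\exp(-\alpha_ke^{-v/\sigma_k})$ with $\sigma_k\ge1$. Then $H_k(t)=\alpha_kt^{1/\sigma_k}$. Logit demand is the case $\sigma_k=1$.
- $Y$ is uniform on $[0,1]$. Each product is a Weitzman box with reservation value at least one, whose prize is either zero or uniform on $[0,\bar u_k]$.

For $t>0$, the **platform's index** $\Gamma(t)$ is the unique solution of

$$\Gamma(t)=\sum_jh_j(t)\,\big(r_j-\Gamma(t)\big)^+. \tag{3}$$

It is nonnegative and nonincreasing in $t$.

**Definition.** The *index list* has caps

$$z_k=\inf\{v:F(v)\ge e^{-\tau_k}\},\qquad \tau_k=\inf\{t>0:\Gamma(t)\le r_k\},$$

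where $\inf\emptyset=+\infty$.

**Theorem 2.** *If $\lambda=0$ and the environment is regular, the index list is optimal among all search technologies.*

### Implications of the index list

- Products are ranked by margin alone.
- A product's cap does not depend on its own quality. Indeed, $\Gamma(t)\le r_k$ holds exactly when $\sum_jh_j(t)(r_j-r_k)^+\le r_k$.
- Own quality enters through (2). At a given margin, a stochastically better product is placed behind a weakly larger friction.

## 4. Dynamics

Under the index list, the consideration set grows in order of margin. The consumer searches for product $k$ once nothing she holds has an index above $z_k$.

- **Logit demand.** The index $\Gamma$ is constant. Products with $r_k\ge\Gamma$ are shown for free, and the others are never shown. Thus the revenue-ordered assortment of Talluri and van Ryzin remains optimal when every search technology is available.
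- **More dispersed products.** Suppose all $\sigma_k>1$ in the first example. Then $\Gamma$ falls from $r_1$ to zero. Every product with a positive margin is listed, and those with margins below $r_1$ are placed behind positive frictions.

## 5. Proof of the main theorems

### Proof of Theorem 1: road map

Step 1 reduces technologies to caps. Step 2 separates realizations that reach their caps from those that do not, and derives an optimality condition. Step 3 cuts an optimal list into pages at random. Step 4 adds up the payoffs. The examples for part 3 are in the Appendix.

### Step 1: Caps

**Lemma 2.** *Take disjoint pages $P_1,\dots,P_K$ and decreasing scores $\bar\zeta_i=(\bar z_i,k_i)$, with $k_i\in P_i$ and $\bar z_i>-\infty$. Let search $i$ cost $\mathbb E(\max_{k\in P_i}W_k-\bar z_i)^+$. Give each $k\in P_i$ the capped score $\min\{(W_k,k),\bar\zeta_i\}$.*

*The consumer has an optimal policy that buys a product of highest capped score whenever the value of that score is at least $Y$.*

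*Proof.* Every path through search $i+1$ has lowest index at most $\bar z_{i+1}\le\bar z_i$. By backward induction, $\bar z_i$ therefore solves (1) at search $i$.

Label product $k$'s nodes by $k$ and search $i$ by $k_i$. Give the outside option the last label. Always taking the node of highest score is optimal by Lemma 1.

Until the consumer stops, some node is available on the path whose lowest score is largest. Every node she takes has at least that score, and hence so does the path she completes. ∎

Consider any technology, and let $X=\max_k\min(W_k,Z_k)$. By Lemma 1, the consumer gains $\mathbb E(X-Y)^+$. She buys only if $X\ge Y$, and only a product attaining $X$. Since $Z$ is independent of $(W,Y)$, the platform earns at most $\mathbb E R(Z)$.

For fixed $W$, the integrand defining $R$ is upper semicontinuous in $z$, because ties favor the higher margin and $F$ is upper semicontinuous. It also has an integrable bound. By Fatou's lemma, $R$ is upper semicontinuous and attains its maximum on $[-\infty,\infty]^n$.

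Lemma 2, with single-product pages, implements that maximum. This proves part 1.

### Step 2: Hits and background

Fix maximizing caps $z$. Number positions by decreasing cap score, $\zeta_1>\dots>\zeta_n$, keeping the original labels for tie-breaking. Add a last dummy product with $W=z=-\infty$.

Say that product $j$ **hits** if $W_j\ge z_j$. The dummy always hits. Let $s_j$ be the probability that none of the first $j$ products hits, so $s_0=1$ and $s_{n+1}=0$.

Generate each $W_j$ from three independent variables: the hit indicator, a value $W_j^+$ used after a hit, and a value $W_j^-$ used otherwise. If $j$ hits surely, give $W_j^-$ an artificial bottom score with payoff zero. The score of $W_j^-$ is then always below $\zeta_j$.

The **background** $B$ is the highest score among the $W_j^-$. It is independent of the hit indicators and the $W_j^+$.

If the first hit is at position $j$, the winning score is $\max(\zeta_j,B)$. The expected payoff is then $y_j=a_j+b_j$, where

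$$a_j=\pi(\zeta_j)\Pr(B<\zeta_j),\qquad b_j=\mathbb E\big[\pi(B)\mathbf 1\{B>\zeta_j\}\big].$$

The sequence $b_j$ is nondecreasing, and

$$\Pi^*=\sum_j(s_{j-1}-s_j)y_j .$$

**Lemma 3.** *If $s_{j-1}>s_j>0$, then $y_j$ is at least the expected payoff conditional on no hit among the first $j$ products.*

*Proof.* For $v\le z_j$, let $f(v)$ be the expected payoff when product $j$'s capped value is fixed at $v$ and all other products are unchanged. As in Step 1, $f$ attains its maximum on $[-\infty,z_j]$ at some $v^*$.

Suppose $f(v^*)>f(z_j)$. Then

$$f(\min(W_j,v^*))\ge f(\min(W_j,z_j)),$$

with strict inequality when $j$ hits. Lowering the cap to $v^*$ would increase $R$, a contradiction. Hence $f(z_j)\ge\mathbb Ef(W_j^-)$.

If an earlier product hits, product $j$'s capped value does not affect the payoff. So $f(z_j)-\mathbb Ef(W_j^-)$ equals $s_{j-1}$ times the difference in the statement. ∎

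For $q\in[s_j,s_{j-1})$, set $y(q)=y_j$, $a(q)=a_j$ and $b(q)=b_j$. Set $b(1)=0$, and define

$$V(q)=\frac1q\int_0^qy(u)\,du,\qquad d(q)=V(q)-b(q).$$

Then $V(1)=\Pi^*$. Lemma 3 gives $y(q)\ge V(q)$ on $(0,1)$, so $V$ is nondecreasing. Since $b$ is nonincreasing in $q$,

$$d\text{ is nondecreasing},\qquad a\ge d,\qquad a(q)-d(q)=qV'(q)\ \text{ a.e.} \tag{4}$$

### Step 3: Random pages

Draw independent marks $q_j$, uniform on $[s_j,s_{j-1})$. If that interval is empty, put $q_j=s_j$. Let

$$\eta=\frac1{K+1},\qquad x_i=1-i\eta .$$

Page $i\le K$ contains the products with marks in $[x_i,x_{i-1})$. Marks equal to one go to page 1. Products with marks below $x_K$ are dropped. The marks are nonincreasing in $j$, so each page is a consecutive block of the list.

Give page 1 the cap $+\infty$. Give each later page the cap score of its first product, and apply Lemma 2. Empty pages, pages with cap $-\infty$ and the dummy need not be displayed, since they yield no sales.

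**Lemma 4.** *Condition on the marks, the hit indicators and the $W_j^+$. If page $i$ is the first page containing a hit, the expected payoff is at least*

$$b(x_{i-1})+\min\{a_l: l\text{ is a hit on page }i\}.$$

*If no page contains a hit, it is at least $b(x_K)$.*

*Proof.* A hit $l$ on page $i$ has capped score at least $\zeta_l$, which exceeds the cap scores of all later pages. So the highest capped score among hits is attained only on page $i$. Let $l$ be a hit of lowest margin among those attaining it.

If $B<\zeta_l$, one of those hits wins, and the payoff is at least $\pi(\zeta_l)$. This event contributes at least $a_l$. For $i=1$, that suffices because $b(1)=0$.

For $i\ge2$, let $e$ be the first position on page $i$. If $B>\zeta_e$, the background comes from a product on an earlier page. That product did not hit, so it has score $B$ and wins. This event is disjoint from the previous one and contributes $b_e$. Moreover, $q_e<x_{i-1}$ implies $b_e\ge b(x_{i-1})$.

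If no page contains a hit, apply the last argument to the first dropped position. ∎

### Step 4: Adding up

The mark $Q$ of the first hit is uniform on $(0,1)$.

Suppose that this hit is at position $j$ and that $Q=q\in[x_i,x_{i-1})$. If $s_j\le x_i$, page $i$ has no other hit. Otherwise the next hit has a mark uniform on $(0,s_j)$, so page $i$ has no other hit with probability $x_i/s_j$. In both cases, this probability is at least $x_i/q$.

By (4), every hit $l$ on page $i$ has $a_l\ge d(x_i)$. Lemma 4 therefore bounds the average payoff below by

$$\eta\,b(x_K)+\sum_{i=1}^K\left[\eta\big(b(x_{i-1})+d(x_i)\big)+x_i\int_{x_i}^{x_{i-1}}\frac{a(q)-d(x_i)}q\,dq\right].$$

By (4), the integral is at least $V(x_{i-1})-V(x_i)$. Since $b(x_0)=0$ and $b+d=V$, the payoff is at least

$$\eta\sum_{i=1}^KV(x_i)+\sum_{i=1}^Kx_i\big(V(x_{i-1})-V(x_i)\big)=x_1V(1)=\frac K{K+1}\Pi^*.$$

Some realization of the marks attains at least the average. This proves part 2. ∎

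### Proof of Theorem 2

The idea is to let the platform act as a searcher with recall, for whom product $k$ arrives at time $T_k$. Let

$$m(t)=\max\{r_k:T_k\le t\},$$

with $m(t)=0$ if no product has arrived.

**Upper bound.** For any caps $z$, let

$$\varsigma=\min_k\max\{T_k,-\log F(z_k)\}.$$

This is a stopping time for the arrivals. Given $W$, a sale occurs with probability $e^{-\varsigma}$, and the winner has arrived by time $\varsigma$. Hence $R(z)\le\mathbb E[e^{-\varsigma}m(\varsigma)]$.

A product with $r_j>m(t)$ has not yet arrived, and it arrives at rate $h_j(t)$. Concavity gives $\int_0^\infty e^{-t}h_j(t)\,dt<\infty$. Dynkin's formula then yields

$$\mathbb E[e^{-\varsigma}m(\varsigma)]=\mathbb E\,m(0)+\mathbb E\int_0^\varsigma e^{-t}\Big[\sum_jh_j(t)(r_j-m(t))^+-m(t)\Big]dt .$$

By (3), the bracket has the sign of $\Gamma(t)-m(t)$.

Let $\varsigma^*=\min_k\max(T_k,\tau_k)$. Before $\varsigma^*$, every product that has arrived has a margin below $\Gamma(t)$, so the bracket is nonnegative. After $\varsigma^*$, it is nonpositive. Thus $\varsigma^*$ maximizes the integral on every path. This is the monotone case of Chow and Robbins (1961).

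**Attainment.** The index list induces $\varsigma^*$. It remains to show that its winner $k$ has margin $m(\varsigma^*)$ almost surely when $\varsigma^*<\infty$.

Suppose that $r_l>r_k$ and $T_l\le\varsigma^*$. Then $\tau_l\le\tau_k\le\varsigma^*$, and both capped values lie in $\{v:F(v)=e^{-\varsigma^*}\}$.

If $\tau_k=\varsigma^*$, product $k$ is capped at the lowest point of this set and loses to $l$. Otherwise $T_k=T_l\in(0,\infty)$. This event has probability zero, because the $T_j$ are independent and have no atoms in that interval. ∎

## 6. Applications

### Sponsored-search auctions

Let $\lambda=0$. Seller $k$ privately knows its value per sale, $\beta_k$. These values are independent of each other and of the consumer's information. They have continuous positive densities on compact intervals $[\underline\beta_k,\bar\beta_k]$ and strictly increasing virtual values $\phi_k$.

A mechanism maps reports into an announced technology, an optimal consumer policy, and payments. It must be Bayesian incentive compatible and interim individually rational.

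**Proposition 1.** *The following mechanism maximizes expected revenue and is truthful in dominant strategies.*

- *Exclude sellers with $\phi_k(\beta_k)\le0$.*
- *Display an optimal list for the margins $r_k=\phi_k(\beta_k)$. In a regular environment, use the index list.*
- *If $S_k(\beta)$ is seller $k$'s probability of a sale, charge*

$$\beta_kS_k(\beta)-\int_{\underline\beta_k}^{\beta_k}S_k(u,\beta_{-k})\,du .$$

*Moreover, some truthful mechanism that always displays one free page earns at least half as much.*

*Proof.* By Myerson (1981), expected revenue is at most $\mathbb E\sum_k\phi_kS_k$. If each $S_k$ is nondecreasing in $\beta_k$, the stated payments attain this bound in dominant strategies.

Replacing negative margins by zero weakly raises the objective, and deleting zero-margin products weakly raises $R$. By Theorem 1, the proposed list therefore maximizes $\sum_k\phi_kS_k$ over all feasible sales vectors. A maximizer can be selected measurably, since $R$ is upper semicontinuous on a compact set of caps.

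The feasible set does not depend on the reports. Comparing the optimality inequalities at two values of $\beta_k$ shows that $S_k$ is nondecreasing.

For the last claim, maximize instead over the finitely many free pages and tie-breaking orders. Monotonicity follows in the same way, and Theorem 1(2) applies at each report profile. ∎

### Obfuscation by a multiproduct seller

Suppose that a monopolist announces prices and also chooses the search technology. Theorem 1 applies at each price vector, after products sold below cost are deleted. Its profit is therefore at most twice the best profit available from prices and a frictionless assortment.

## 7. Extensions

### Extension 1: Irregular environments

**Theorem 3.** *Suppose that $Y$ and the $W_k$ have explicitly given finite supports, and that all data are rational.*

1. *For each fixed $\epsilon>0$, a list earning at least $(1-\epsilon)\Pi^*$ can be computed in polynomial time.*
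2. *Computing $\Pi^*$ is NP-hard. There is no fully polynomial approximation scheme unless P = NP. Both statements hold with $\lambda=0$ and free inspection.*

Thus, unless P = NP, no efficiently computable index solves every environment.

### Extension 2: Tracking

Now drop the key assumption. Let the engine observe the realized value of each product it displays.

**Proposition 2.** *With $n$ products, an engine that observes these values can earn arbitrarily close to $n$ times $\Pi^*$.*

*Proof.* Let $\lambda=0$, let $Y$ be uniform on $[0,1]$, and let values be visible on display. Product $j$ is worth $\epsilon^{3j}$ with probability $\epsilon$, and $\epsilon^{3j+2}$ otherwise. Its margin is $\epsilon^{-3j-1}$. Its high value thus pays the platform $1/\epsilon$, and its low value pays $\epsilon$.

Given caps, let $j$ be the smallest number with $z_j\ge\epsilon^{3j+2}$. Products numbered above $j$ never win, and those below $j$ pay at most $\epsilon$. If there is no such $j$, every product pays at most $\epsilon$. Hence $\Pi^*\le1+\epsilon$.

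The tracking engine displays products $n,n-1,\dots$ for free and stops at the first high value. The last product displayed is always the best. Revenue is at least $(1-(1-\epsilon)^n)/\epsilon$, which tends to $n$. ∎

## 8. Conclusions

A search technology acts on demand by capping effective values. This makes a ranked list optimal and limits the gain from frictions to a factor of two. In regular environments, an explicit index gives the revenue-maximizing caps. Observing the consumer's values can be worth far more than any use of frictions.

The exact worst-case fraction for $K\ge2$ pages remains open. The analysis also does not cover private search costs, revenue per click, or technologies that withdraw options.

## Appendix

### Proof of Lemma 1

Let $\nu_1,\dots,\nu_p$ be the path to the chosen alternative, whose payoff is $u$. Put $w_i=\min_{j\ge i}G_{\nu_j}$. Then

$$u-w_1=\sum_{i<p}(w_{i+1}-G_{\nu_i})^+\le\sum_{\nu\text{ taken, nonterminal}}(M_\nu-G_\nu)^+. \tag{5}$$

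A node is taken before any of its descendants is observed. By (1), the expectation of the right side is the expected total cost. So every policy earns at most $\mathbb Ew_1$, and $w_1$ is at most the maximum in the lemma.

Now consider an index policy. A node on the best path is always available, so $w_1$ equals that maximum.

When the policy takes $\nu$, all other available indexes are at most $G_\nu$. If $M_\nu>G_\nu$, a descendant with index at least $M_\nu$ remains available until the policy stops. The policy therefore stays among the descendants of $\nu$. It ends on a path whose lowest index after $\nu$ is $M_\nu$.

So (5) holds with equality, and the index policy attains the bound. Any other optimal policy must also have maximal $w_1$ almost surely. ∎

### Proof of Theorem 1(3)

Let $\lambda=0$ and let inspection be free.

**One page.** Let $Y=0$. One product is worth 2 and has margin 1. Another has margin $1/\epsilon$, and is worth 1 with probability $\epsilon$ and $-1$ otherwise. Every single page earns at most 1. Capping the first product at 1 earns $2-\epsilon$.

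**$K$ pages.** Let $Y$ be uniform on $[0,1]$. Put $p=1/(2K)$ and $v_j=\epsilon^{2j}$ for $j=1,\dots,2K$. For each $j$, there are two products, worth zero except as stated:

- $A_j$ is worth $v_j$ with probability $\epsilon$, and has margin $p/(\epsilon v_j)$.
- $C_j$ is worth $(1+\epsilon)v_j$ with probability $p$, and has margin $7/v_j$.

Fix $K$ and omit terms that are $O(\epsilon)$ uniformly in the caps. Let $U_j$ be the revenue from pairs $j,j+1,\dots$, given that no earlier displayed product has positive value.

Capping each $C_j$ at $v_j$ gives $U_j^*=8p+(1-p)U_{j+1}^*$, with $U^*_{2K+1}=0$. Since $(1-p)^{2K}\ge1/4$, all $U_j^*\le6$.

Now take a $K$-page engine and bound its revenue by $R(z)$. Its pages have at most $K$ distinct caps. So at least $K$ of the disjoint bands $[\epsilon v_j,v_j/\epsilon)$ contain no cap.

A product capped below its band earns $O(\epsilon)$. Delete it, which can only help the others. Then

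$$U_j\le\max\big\{8p+(1-p)U_{j+1},\ p+U_{j+1}\big\},$$

where the two terms correspond to showing and omitting $C_j$.

If band $j$ contains no cap, a displayed $C_j$ with positive value beats $A_j$. The first term then falls by $p^2$. The second term is no larger than this reduced term whenever $U_{j+1}\le6$. Backward induction gives

$$U_1^*-U_1\ge Kp^2/4=1/(16K).$$

The relative loss is at least $1/(96K)$ in the limit. Take $\epsilon$ small. ∎

### Proof of Theorem 3(1)

It suffices to use caps in the union of the supports of the $W_k$, or $-\infty$. Rounding finite caps up to that union weakly raises capped values and creates only ties, which favor the platform. Caps above its largest point can be lowered to that point.

So only polynomially many scores $t$ matter. Let $\xi_k$ be product $k$'s capped score, and set

$$J_k(t)=\Pr(\xi_k\le t),\qquad P(t)=\prod_kJ_k(t).$$

A score $t$ with label $k$ contributes to $R$ the amount

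$$\pi(t)\Pr(\xi_k=t)\prod_{l\ne k}J_l(t)=P(t)\,\psi(t,z_k).$$

Here $\psi(t,z_k)=\pi(t)\Pr(\xi_k=t)/J_k(t)$, with $0/0=0$.

**Low scores contribute little.** Let $\epsilon\le1/4$ and fix optimal caps. If $P(t)<\epsilon^4$, at least one of two cases holds.

- *$\prod_{l\ne k}J_l(t)<\epsilon^2$.* Delete each product independently with probability $1/2$. Since $(1+J)/2\ge\sqrt J$, this multiplies the expected contribution of $t$ by at least $1/(2\epsilon)$. Such scores therefore contribute at most $2\epsilon\Pi^*$ in total.
- *$J_k(t)<\epsilon^2$.* Showing $k$ alone gives $\pi(t)\le\Pi^*/(1-\epsilon^2)$. The winning score satisfies $P(t)<\epsilon^4$ with probability at most $\epsilon^4$. Such scores therefore contribute at most $\epsilon\Pi^*$.

**Algorithm.** Let $D=\lceil4\log(1/\epsilon)/\epsilon\rceil$. Enumerate all sequences of scores $t_1,\dots,t_D$. For each sequence, define

$$\hat P(t)=\max\{e^{-i\epsilon}:t_i\le t\},$$

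with value zero if the set is empty. Choose caps to maximize $\sum_t\hat P(t)\psi(t,z_k)$, where $k$ is the label of $t$, subject to

$$\sum_k\Big\lfloor-\frac n\epsilon\log J_k(t_i)\Big\rfloor\le in,\qquad i=1,\dots,D.$$

The objective and constraints are additive across products. Dynamic programming solves this problem with at most $(Dn+1)^D$ states per product. Return the best caps found.

Every feasible solution has $P(t_i)\ge e^{-(i+1)\epsilon}$, and hence $P\ge e^{-\epsilon}\hat P$.

In one enumerated sequence, each $t_i$ is the lowest score at which the optimal caps have $P(t_i)\ge e^{-i\epsilon}$. Those caps are then feasible, and satisfy $\hat P\ge e^{-\epsilon}P$ wherever $P\ge\epsilon^4$. The output therefore earns at least $e^{-2\epsilon}(1-3\epsilon)\Pi^*$.

Computing logarithms within $\epsilon/n$ and the weights $\hat P$ within a factor $1+\epsilon$ costs a further factor $1-O(\epsilon)$. Rescale $\epsilon$. ∎

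### Proof of Theorem 3(2)

The reduction is from MAX-CUT. Take a graph with $N$ vertices. Replace each edge by two opposite arcs, numbered $l=1,\dots,L$. Let $\chi_{il}$ be $1$ if vertex $i$ is the head of arc $l$, $-1$ if it is the tail, and $0$ otherwise.

Below, $\epsilon$ is a sufficiently small inverse polynomial in $N+L$. The notation $O(\cdot)$ hides polynomial factors in $N+L$ that do not depend on $\epsilon$.

**Construction.** Call the points $v_t=1-t\epsilon^2$, for $0\le t\le2L$, the *zone*. Choose a finitely supported $Y$ with $F(v)=v$ at all values used below. Products are worth zero except as stated.

- *Two premium products* are worth $0.2$ and $0.01$, each with probability $\epsilon^6$. Their margins make their stand-alone revenues $0.8$ and $0.1$.
- *Vertex product $i$* takes a value in $\{v_0,v_2,\dots,v_{2L}\}$ with total probability $\epsilon^2$, so that
$$\Pr(W_i>v_{2l-1})=\epsilon^2\,\frac{3l+\chi_{il}}{9L}.$$
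Its margin solves $r_i\big(\mathbb E[W_i\mid W_i>0]-0.2\big)=0.8$. Thus $r_i=1+O(\epsilon^2)$.
- *Arc product $l$* has margin 2. It is worth $v_{2l-1}$, $0.25$ and $0.02$ with probabilities $\epsilon^3$, $2g_l\epsilon^3$ and $\mu_l\epsilon^3$. Here $g_l=l/(3L)$, and $\mu_l$ is a bounded positive number chosen below.

Restrict caps to the union of the supports, with cap zero standing for omission. For a non-premium product, let

$$\Phi_k(v)=r_kv-0.8\cdot\mathbf 1\{v>0.2\}-0.1\cdot\mathbf 1\{v>0.01\}.$$

This is its payoff net of the premium revenue it displaces. Write $X_k=\min(W_k,z_k)$.

Three non-premium products have positive values with probability $O(\epsilon^6)$. Inclusion–exclusion over non-premium products gives

$$R(z)=0.9+\sum_k\mathbb E\,\Phi_k(X_k)-\sum_{\text{pairs}}\mathbb E\,\Phi_{\rm loser}(X_{\rm loser})+O(\epsilon^6), \tag{6}$$

where the loser of a pair has the lower score. Pairs of arc products contribute $O(\epsilon^6)$.

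**Vertex products.** In the zone and at $0.2$, we have $\Phi_i=0.1+O(\epsilon^2)$. At all other points, $\Phi_i\le0.02$. Caps at those other points lose order $\epsilon^2$ in the first sum, whereas the pair terms are $O(\epsilon^4)$.

Removing a cap in the zone below $v_0$ raises the first sum by at least $2\epsilon^4/(9L)$. It changes vertex–vertex terms by $O(\epsilon^6)$ and vertex–arc terms by $O(\epsilon^5)$.

At an optimum, each vertex product is therefore either uncapped ($\kappa_i=1$) or capped at $0.2$ ($\kappa_i=0$). By the choice of $r_i$, its term in the first sum is the same in both cases. Each vertex–vertex term is $0.1\epsilon^4+O(\epsilon^6)$.

**Arc products.** Given $\kappa$, arc product $l$ contributes $\mathbb Ef(X_l)+O(\epsilon^6)$ to (6). Here $f(0)=0$, and for $v>0$,

$$f(v)=\Phi_l(v)-0.1N\epsilon^2-\big(\Phi_l(v)-0.1\big)\sum_i\Pr(X_i>v).$$

The sum runs over vertex products. The values of $\Phi_l$ are:

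| $v$ | zone | $0.25$ | $0.2$ | $0.02$ | $0.01$ |
|---|---|---|---|---|---|
| $\Phi_l(v)$ | $1.1+O(\epsilon^2)$ | $-0.4$ | $0.3$ | $-0.06$ | $0.02$ |

Choose $\mu_l$ so that, at $\kappa=0$, no cap and the cap $0.01$ give the same $\mathbb Ef(X_l)$. This is a linear equation with solution

$$\mu_l=\frac{1.08-0.84g_l}{0.08}+O(\epsilon^2).$$

No other cap does better than both of these choices:

- The function $f$ is nondecreasing on the zone, so a cap there is no better than no cap.
- The caps $0.25$ and $0.2$ lose order $\epsilon^3$ against no cap, because $g_l\le1/3$.
- The caps $0.02$ and $0$ lose order $\epsilon^3$ against the cap $0.01$.

With cap $0.01$, the contribution does not depend on $\kappa$. With no cap, its change from $\kappa=0$ is

$$-\epsilon^5\sum_i\kappa_i\frac{3l+\chi_{il}}{9L}+\epsilon^5g_l\sum_i\kappa_i+O(\epsilon^6)=\frac{\epsilon^5}{9L}\big(\kappa_{\text{tail}(l)}-\kappa_{\text{head}(l)}\big)+O(\epsilon^6).$$

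Take the better choice for each arc. The two arcs of an edge $\{i,j\}$ then add $\epsilon^5|\kappa_i-\kappa_j|/(9L)$, up to the error term. Hence

$$\Pi^*=R_0+\frac{\epsilon^5}{9L}\,\mathrm{MAXCUT}+O(\epsilon^6),$$

where $R_0$ is the computable payoff with $\kappa=0$, premium products uncapped, and all arc products capped at $0.01$.

Since $\Pi^*\le2$, an approximation with inverse-polynomial relative error determines the maximum cut. ∎

## References

Alaei, S., A. Makhdoumi, A. Malekian and R. Niazadeh (2022). Descending price auctions with bounded number of price levels and batched prophet inequality. *EC*.

Athey, S. and G. Ellison (2011). Position auctions with consumer search. *Quarterly Journal of Economics*.

Choi, M., A. Dai and K. Kim (2018). Consumer search and price competition. *Econometrica*.

Chow, Y. S. and H. Robbins (1961). A martingale system theorem and applications. *Fourth Berkeley Symposium*.

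Chu, L., H. Nazerzadeh and H. Zhang (2020). Position ranking and auctions for online marketplaces. *Management Science*.

Derakhshan, M., N. Golrezaei, V. Manshadi and V. Mirrokni (2022). Product ranking on online platforms. *Management Science*.

Fershtman, D. and A. Pavan (2019). Searching for arms. Stony Brook Game Theory Festival.

Gallego, G. and G. Berbeglia (2021). Bounds, heuristics, and prophet inequalities for assortment optimization. Working paper.

Greminger, R. (2022). Optimal search and discovery. *Management Science*.

Hagiu, A. and B. Jullien (2011). Why do intermediaries divert search? *RAND Journal of Economics*.

Keller, G. and A. Oldale (2003). Branching bandits: a sequential search process with correlated pay-offs. *Journal of Economic Theory*.

Khodabakhsh, A., E. Pountourakis and S. Taggart (2024). Simple delegated choice. *SODA*.

Kleinberg, J. and R. Kleinberg (2018). Delegated search approximates efficient search. *EC*.

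Kleinberg, R., B. Waggoner and E. G. Weyl (2016). Descending price optimally coordinates search. *EC*.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*.

Nocke, V. and P. Rey (2024). Consumer search, steering, and choice overload. *Journal of Political Economy*.

Petrikaitė, V. (2018). Consumer obfuscation by a multiproduct firm. *RAND Journal of Economics*.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*.

Talluri, K. and G. van Ryzin (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science*.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*.

Weiss, G. (1988). Branching bandit processes. *Probability in the Engineering and Informational Sciences*.

Zhang, Y. (2026). Nested search. arXiv:2602.03720.
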